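\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Tight Depth--Rank Trade-off for Matrix Multiplication\\ near the Minimum Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun found a $56$-addition, rank-$23$ program for $3\times3$ matrix multiplication by cyclically reorienting a known scheme. Reorientation cannot change the optimal number of additions, but it can change the depth. We ask how small the depth can be for a given number of multiplications, with gates of fan-in two. A bilinear program for $n\times n$ matrices with $R$ multiplications and depth $D$ satisfies $R\cdot2^D\ge2n^4$, and the same holds with a smaller constant for all arithmetic circuits over a field. We show that this is tight up to a constant factor for $1+\log_2n\le D\le\frac{37}{31}\log_2n$, a range that reaches Strassen's multiplication count. For bilinear programs we also find the exact leading term when $D-\log_2n\to\infty$ and $D\le1.01\log_2n$. In particular, the least depth for multiplying $3^k\times3^k$ matrices with at most $23^k$ multiplications is $k\log_2(81/23)+O(1)$, while the $k$th power of Sun's scheme needs $k\log_233+O(1)$. The constructions are asymptotic and are valid over every ring.
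\end{abstract}

\noindent\textbf{Keywords.} Fast matrix multiplication; bilinear algorithms; circuit depth; size--depth trade-offs; trilinear aggregation.

\section{Introduction}

The schemes of Strassen \cite{Strassen} and Laderman \cite{Laderman} pay for their saved multiplications with additions. For rank-$23$ multiplication of $3\times3$ matrices, Sun \cite{Sun} reduced the number of additions to $56$ by applying the cyclic tensor automorphism to a scheme of Perminov \cite{Perminov} and rescheduling it. The record is now $55$ \cite{KI,Sidebottom}. By the transposition principle \cite{BCS}, the three cyclic orientations of a square scheme have the same optimal number of additions, and Sidebottom \cite{Sidebottom} confirms that Perminov's orientation also costs $56$. Orientation does affect a different cost, the \emph{depth}, which is the number of operations on the longest chain of dependencies. We show in Section~\ref{sec:method} that Sun's orientation is strictly the shallowest of the three under recursion. Even so, its depth is asymptotically more than three times that of the schoolbook algorithm. How much of this extra depth is forced by the saving in multiplications?

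This paper answers that question for large matrices. Each halving of the number of multiplications costs one extra level of depth, up to a bounded number of levels in total. This cost is always necessary, and it is also sufficient down to Strassen's count $n^{\log_27}$ and slightly beyond. Section~\ref{sec:model} states the results. Section~\ref{sec:lower} proves the lower bound, Sections~\ref{sec:scheme} and~\ref{sec:algorithm} give the matching algorithm, and Section~\ref{sec:checks} lists the finite calculations.

Depth has been studied for matrix multiplication with gates of unbounded fan-in: see Raz and Shpilka \cite{RS} for lower bounds and Parekh et al.\ \cite{Parekh} for threshold circuits. With fan-in two, it is standard that recursive schemes have depth $O(\log n)$. We know of no earlier determination of the best constant in front of $\log n$ for any exponent below $3$. Our algorithm uses Pan's trilinear aggregation \cite{Pan}, in a many-product form that is a special case of the aggregates studied by Solomonik and Bl\"aser \cite{SB}. The aggregate, and the device of summing out an index that occurs in only one factor, come from that line of work. We add a choice of index patterns for which the corrections use a vanishing fraction of the multiplications and only a bounded amount of extra depth.

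We do not claim that the trade-off is tight beyond depth $\frac{37}{31}\log_2n$. The constants are large, one ingredient is obtained by a probabilistic argument, and nothing here improves a single $3\times3$ product.

\section{Model and notation}
\label{sec:model}

All logarithms are to base $2$, and $|U|$ denotes the number of nonzero entries of a vector $U$. A \emph{scheme} of rank $R$ for the $n\times n$ product $C=AB$ consists of coefficient vectors $U_r,V_r,W_r$, for $0\le r<R$, with
\[
 M_r=U_r(A)\,V_r(B),\qquad C_{ij}=\sum_r W_{r,(i,j)}M_r .
\]
It is correct when it satisfies the Brent equations
\begin{equation}
\label{eq:brent}
 \sum_r U_{r,(i,k)}V_{r,(k',j)}W_{r,(i',j')}=\one[i=i']\,\one[j=j']\,\one[k=k'] .
\end{equation}
It is \emph{ternary} if all coefficients lie in $\{-1,0,1\}$. Schemes for several independent matrix products are defined in the same way.

A \emph{bilinear program} realizes a scheme over $\Z$ in three stages, as in \cite{Sun}. It forms the left and right factors with gates $x\pm y$, multiplies them, and assembles the outputs with gates $x\pm y$. Such a program is valid over every ring, commutative or not. Copies and sign changes are free, and fan-out is unrestricted. Inputs have depth $0$, and the depth of a gate is one more than the larger depth of its two operands. An \emph{arithmetic circuit} over a field may also use constants, divisions and commutativity, and may arrange its fan-in-two gates in any order.

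Let $R(n,D)$ be the least number of multiplications, and $S(n,D)$ the least total number of gates, in a bilinear program of depth at most $D$. Each output depends on $2n$ inputs, so we assume throughout that $D$ is an integer with $D\ge1+\log n$. The schoolbook algorithm fits within every such depth. Put
\[
 \xi=\frac{2^{D-1}}{n}\ge1,\qquad
 \varphi(\xi)=\frac{3\cdot2^h-\xi}{2^{2h+1}}\quad\text{for }2^h\le\xi\le2^{h+1},\ h\in\Z .
\]
Thus $\varphi$ interpolates $1/\xi$ linearly between powers of two, and $1/\xi\le\varphi(\xi)\le9/(8\xi)$.

\begin{theorem}[Lower bound]
\label{thm:lower}
For all $n$ and $D$,
\[
 R(n,D)\ge n^3\varphi(\xi)\ge\frac{2n^4}{2^D}.
\]
Over any field, an arithmetic circuit of depth at most $D$ for the $n\times n$ product has at least $n^4/(18\cdot2^D)$ multiplication and division gates.
\end{theorem}

\begin{theorem}[Matching algorithm]
\label{thm:upper}
There is an absolute constant $c$ such that
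\[
 R(n,D)\le\frac{cn^4}{2^D}\quad\text{if }D\le\tfrac{37}{31}\log n,
 \qquad
 S(n,D)\le\frac{cn^4}{2^D}\quad\text{if }D\le\tfrac{43}{37}\log n .
\]
\end{theorem}

\begin{theorem}[Exact leading term]
\label{thm:sharp}
Let $n\to\infty$ with $D-\log n\to\infty$ and $D\le1.01\log n$. Then
\[
 R(n,D)=(1+o(1))\,n^3\varphi(\xi),\qquad S(n,D)=(2+o(1))\,n^3\varphi(\xi).
\]
\end{theorem}

\begin{corollary}
\label{cor:depth}
Fix $\tau$ with $87/31<\tau<3$. As $n\to\infty$, the least depth for multiplying $n\times n$ matrices with at most $n^\tau$ multiplications and divisions is
\[
 (4-\tau)\log n+O(1),
\]
both for bilinear programs and for arithmetic circuits over any field. If $\tau>105/37$, this depth is attained with at most $n^\tau$ gates in total.
\end{corollary}

The corollary follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper} with $D=\lceil(4-\tau)\log n+\log c\rceil$. Its first part covers Strassen's exponent $\log7$, and both parts cover the rank-$23$ exponent $\log_323$. Table~\ref{tab:comparison} compares the resulting depths with those of recursion.

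\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Scheme & Multiplications & Depth$/\log n$ & Depth is optimal among\\
\midrule
Schoolbook & $n^3$ & $1$ & all circuits\\
Powers of Sun's scheme \cite{Sun} & $n^{\log_323}$ & $\log_333\approx3.183$ & realizations of that scheme\\
This paper & $n^{\log_323}$ & $4-\log_323\approx1.146$ & all circuits with this count\\
Powers of Strassen's scheme \cite{Strassen} & $n^{\log7}$ & $\log7\approx2.807$ & realizations of that scheme\\
This paper & $n^{\log7}$ & $4-\log7\approx1.193$ & all circuits with this count\\
\bottomrule
\end{tabular}
\caption{Depth with gates of fan-in two, as $n\to\infty$. The rows for powers come from Proposition~\ref{prop:power} and allow any number of additions.}
\label{tab:comparison}
\end{table}

\section{Method: reorientation and load}
\label{sec:method}

The depth of a sum is governed by Kraft's inequality. This use of it is classical; see Golumbic \cite{Golumbic}.

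\begin{lemma}
\label{lem:kraft}
\emph{(a)} In a bilinear program of depth at most $D$, let $M_r$ have depth $h_r+1$. Then $|U_r|,|V_r|\le2^{h_r}$, and every output $t$ satisfies
\[
 \sum_{r:\,W_{r,t}\ne0}2^{h_r}\le2^{D-1}.
\]
\emph{(b)} If $p$ quantities are available at depths $e_1,\dots,e_p$ and $\sum_i2^{e_i}\le2^D$, then any signed sum of them can be formed by depth $D$ with $p-1$ gates.
\end{lemma}

\begin{proof}
(a) A gate of depth $e$ depends on at most $2^e$ inputs. Likewise, by induction on $e$, the products feeding an output-stage gate of depth $e$ satisfy $\sum2^{h_r+1}\le2^e$.

(b) Kraft's inequality gives a binary tree with leaves at distances $D-e_i$ from the root. Add along this tree, skipping nodes with only one child.
\end{proof}

For a ternary scheme, let $\lambda_r$ be the least power of two that is at least $\max(|U_r|,|V_r|)$. Define the \emph{load} of an output $t$ to be
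\[
 \sum_{r:\,W_{r,t}\ne0}\lambda_r,
\]
and the load $L$ of the scheme to be the largest load of an output. Both factors of $M_r$ can be formed by depth $\log\lambda_r$. So by Lemma~\ref{lem:kraft}, the least depth of a program realizing the scheme is $1+\lceil\log L\rceil$. The load treats $W$ differently from $U$ and $V$, which is why orientation matters.

\begin{proposition}
\label{prop:power}
For a ternary scheme, put
\[
 \mu=\max_t\ \max\Bigl(\sum_{r:\,W_{r,t}\ne0}|U_r|,\ \sum_{r:\,W_{r,t}\ne0}|V_r|\Bigr).
\]
The least depth of a program realizing its $k$th Kronecker power is $k\log\mu+O(1)$. Sun's scheme has $\mu=33$. Its other two cyclic orientations have $\mu\ge36$ and $\mu\ge38$.
\end{proposition}

\begin{proof}
Each of the two inner sums is multiplicative under Kronecker products. Since $\max(|U_r|,|V_r|)\le\lambda_r\le2(|U_r|+|V_r|)$, the load of the $k$th power lies between $\mu^k$ and $4\mu^k$. The numerical values are computed in Section~\ref{sec:checks}.
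\end{proof}

The problem is therefore to make rank and load small together. The lower bound suggests what to aim for. To save a factor $d$ at the least cost in depth, a typical product should multiply two sums of $d$ entries and feed $d$ outputs. The aggregate of Section~\ref{sec:scheme} has exactly this shape.

\section{The lower bound}
\label{sec:lower}

We start from the usual dimension bound for a vector--matrix product, applied to each row.

\begin{lemma}
\label{lem:rows}
In a scheme over $\Z$ or over a field, let $s_r$ be the number of indices $i$ such that $U_r$ involves row $i$ of $A$ and $W_r$ involves row $i$ of $C$. Then
\[
 s_r\le\min(|U_r|,|W_r|)\qquad\text{and}\qquad\sum_rs_r\ge n^3 .
\]
\end{lemma}

\begin{proof}
The first inequality is immediate. Fix $i$. By \eqref{eq:brent},
\[
 B_{kj}=\sum_rU_{r,(i,k)}W_{r,(i,j)}V_r(B)\qquad\text{for all }k,j .
\]
Hence the right factors of the products counted at $i$ span a space of dimension $n^2$. At least $n^2$ products are therefore counted at each of the $n$ values of $i$.
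\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a bilinear program, and let $h_r$ be as in Lemma~\ref{lem:kraft}(a). Summing that lemma over the $n^2$ outputs gives
\[
 \sum_rs_r2^{h_r}\le\sum_r|W_r|\,2^{h_r}\le n^22^{D-1}=\xi n^3 .
\]
Let $2^h\le\xi\le2^{h+1}$. Every power of two $\lambda$ satisfies $(\lambda-2^h)(\lambda-2^{h+1})\ge0$, that is, $1/\lambda\ge(3\cdot2^h-\lambda)/2^{2h+1}$. Since $s_r\le|U_r|\le2^{h_r}$,
\[
 R\ \ge\ \sum_r\frac{s_r}{2^{h_r}}\ \ge\ \frac{3\cdot2^h\sum_rs_r-\sum_rs_r2^{h_r}}{2^{2h+1}}\ \ge\ n^3\varphi(\xi).
\]

Now consider an arithmetic circuit with $R$ multiplication and division gates. We use the standard power-series reduction \cite{BCS}, keeping track of depth. Over an infinite extension field, choose a point $(A^0,B^0)$ at which no divisor vanishes. Substitute $(A^0+A,B^0+B)$ and expand each gate into homogeneous parts $f=f_0+f_1+f_2+\cdots$. Then
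\[
 f_2=p_0q_2+p_2q_0+p_1q_1\ \text{ if }f=pq,\qquad
 f_2=(p_2-f_0q_2-f_1q_1)/q_0\ \text{ if }f=p/q .
\]
Attach the product $p_1q_1$, respectively $f_1q_1$, to this gate. It involves only inputs that have a path to the gate. By induction, the quadratic part of each output is a linear combination of the products attached to gates with a path to that output. These quadratic parts are the entries of $AB$. Keeping only the terms of degree one in each of $A$ and $B$ gives a scheme with at most two products for each of the $R$ gates.

Let $h$ be any integer. A product coming from a gate of depth at most $h$ has $|U_r|\le2^h$. A gate of depth greater than $h$ is within $D-h-1$ edges of each output that it feeds, so fewer than $2^{D-h}$ such gates feed any one output. Lemma~\ref{lem:rows} gives
\[
 n^3\le2R\cdot2^h+2n^2\cdot2^{D-h}.
\]
Choose $h$ so that $y=2^{D-h+1}/n$ lies in $(\frac13,\frac23]$. The last term is then $yn^3$, and
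\[
 R\ge\frac{y(1-y)\,n^4}{2^{D+2}}\ge\frac{n^4}{18\cdot2^D}.\qedhere
\]
\end{proof}

\section{The aggregated scheme}
\label{sec:scheme}

This section computes $d$ independent $\nu\times\nu$ products with about $\nu^3$ multiplications, where $\nu$ is bounded by a fixed power of $d$. The parameters are an integer $h\ge1$ and a power of two $m\ge2$, from which we set
\begin{equation}
\label{eq:params}
 d=2^h,\qquad\ell=2\lceil29h/12\rceil,\qquad\nu=m^\ell .
\end{equation}
Note that $29h/6\le\ell\le29h/6+2$. In this section, $o(1)$ refers to $h\to\infty$.

\begin{proposition}
\label{prop:scheme}
There are ternary schemes for $d$ independent $\nu\times\nu$ products with rank $(1+o(1))\nu^3$, with $O(d\nu^3)$ nonzero coefficients, and with
\begin{itemize}
\item[\emph{(a)}] load at most $(3+o(1))\,d\nu$ when $m=2$;
\item[\emph{(b)}] load at most $(1+o(1))\,d\nu$ when $m=2^{16}$.
\end{itemize}
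\end{proposition}

\subsection*{Index patterns}

Each of the $d$ matrix products is labeled by a subset of $\{1,\dots,\ell\}$. Put $X=\{1,\dots,\lceil h/2\rceil\}$. Call two subsets $F,F'$ \emph{close} if at least one of $(F\setminus F')\cap X$ and $(F'\setminus F)\cap X$ has fewer than $h/16$ elements. Closeness is used only for part (b).

\begin{lemma}
\label{lem:sets}
There are $\eta=o(1)$ and subsets $F_1,\dots,F_d$ of size $\ell/2$ such that, for every $\gamma$,
\begin{equation}
\label{eq:sets}
 \sum_{\alpha\ne\gamma}2^{-|F_\alpha\triangle F_\gamma|}\le\frac{\eta^2}{d},
 \qquad
 \#\{\alpha\ne\gamma:F_\alpha\text{ is close to }F_\gamma\}\le\eta^2d .
\end{equation}
\end{lemma}

\begin{proof}
We use random choice followed by deletion, as in coding theory. First let $F,F'$ be independent uniform subsets of $\{1,\dots,\ell\}$. The expectation of $2^{-|F\triangle F'|}$ is $(3/4)^\ell$. The size of $(F\setminus F')\cap X$ is binomial with mean $|X|/4$, and $h/16\le|X|/8$. By Hoeffding's inequality, $F$ and $F'$ are close with probability at most $2e^{-|X|/32}\le2e^{-h/64}$. Conditioning both sets to have size $\ell/2$ multiplies these two bounds by at most $(\ell+1)^2$.

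Now draw $2d$ independent uniform subsets of size $\ell/2$, and put
\[
 Y_\gamma=d\sum_{\alpha\ne\gamma}2^{-|F_\alpha\triangle F_\gamma|}
 +\frac1d\,\#\{\alpha\ne\gamma:F_\alpha\text{ is close to }F_\gamma\}.
\]
Its expectation is at most
\[
 \frac{\eta^2}{2}:=(\ell+1)^2\bigl(2d^2(3/4)^\ell+4e^{-h/64}\bigr).
\]
This tends to zero, because $d^2(3/4)^\ell\le(3^{29}/2^{46})^{h/6}$ and $3^{29}<2^{46}$. In some outcome the average of the $Y_\gamma$ is at most $\eta^2/2$, so at least $d$ indices have $Y_\gamma\le\eta^2$. Keep $d$ of them.
\end{proof}

Fix such a family and put
\[
 \theta_{\alpha\beta}=m^{-|F_\alpha\setminus F_\beta|}=m^{-|F_\alpha\triangle F_\beta|/2}.
\]
Write the symmetric matrix $(\theta_{\alpha\beta})$ as $I+\Theta$, where $\Theta$ has zero diagonal. Since $m\ge2$, \eqref{eq:sets} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:theta}
 \tr\Theta^2\le\eta^2,\qquad
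 |\tr\Theta^3|\le(\tr\Theta^2)^{3/2}\le\eta^3,\qquad
 \sum_{\alpha\ne\gamma}\theta_{\alpha\gamma}\le\eta\quad\text{for every }\gamma .
\end{equation}

\subsection*{Main products}

Index rows and columns by words in $\Omega=\{1,\dots,m\}^\ell$. Let $A^{(\alpha)},B^{(\alpha)}$ be the inputs of the $\alpha$th matrix product. We write a scheme as a trilinear form, in which the coefficient of a formal variable $Z^{(\alpha)}_{ij}$ is the output $(A^{(\alpha)}B^{(\alpha)})_{ij}$.

For $(x,y,z)\in\Omega^3$ and each $\alpha$, define words $i,k,j$ letter by letter:
\[
 (i_e,k_e,j_e)=\begin{cases}(x_e,y_e,z_e)&\text{if }e\in F_\alpha,\\ (y_e,z_e,x_e)&\text{if }e\notin F_\alpha.\end{cases}
\]
Put $a_\alpha=A^{(\alpha)}_{ik}$, $b_\alpha=B^{(\alpha)}_{kj}$ and $c_\alpha=Z^{(\alpha)}_{ij}$, regarded as functions of $(x,y,z)$. At position $e$ they depend on the following letters.
\[
\begin{array}{c|ccc}
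 & a_\alpha & b_\alpha & c_\alpha\\ \hline
 e\in F_\alpha & x_e,y_e & y_e,z_e & z_e,x_e\\
 e\notin F_\alpha & y_e,z_e & z_e,x_e & x_e,y_e
\end{array}
\]
For each $\alpha$ the map $(x,y,z)\mapsto(i,k,j)$ is a bijection. Hence $\sum_{x,y,z}a_\alpha b_\alpha c_\alpha$ is the trilinear form of the $\alpha$th matrix product, and the form we want is
\begin{equation}
\label{eq:aggregate}
 \sum_{x,y,z}\Bigl(\sum_\alpha a_\alpha\Bigr)\Bigl(\sum_\beta b_\beta\Bigr)\Bigl(\sum_\gamma c_\gamma\Bigr)
 \ -\sum_{\substack{\alpha,\beta,\gamma\\ \text{not all equal}}}\ \sum_{x,y,z}a_\alpha b_\beta c_\gamma .
\end{equation}
The first sum consists of $\nu^3$ \emph{main products}. Each has $d$ terms in each factor, and each output occurs in $\nu$ of them. They contribute $3d\nu^3$ nonzero coefficients, and load $d\nu$ to every output.

\subsection*{Correction products}

Fix a triple $(\alpha,\beta,\gamma)$ in the second sum, and put
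\[
 P=F_\gamma\setminus F_\beta,\qquad Q=F_\alpha\setminus F_\gamma,\qquad N=F_\beta\setminus F_\alpha .
\]
By the table, $y_e$ occurs only in $a_\alpha$ for $e\in P$. Similarly, $z_e$ occurs only in $b_\beta$ for $e\in Q$, and $x_e$ occurs only in $c_\gamma$ for $e\in N$. Therefore
\begin{equation}
\label{eq:correction}
 \sum_{x,y,z}a_\alpha b_\beta c_\gamma
 =\sum_{\text{other letters}}\Bigl(\sum_{y_P}a_\alpha\Bigr)\Bigl(\sum_{z_Q}b_\beta\Bigr)\Bigl(\sum_{x_N}c_\gamma\Bigr),
\end{equation}
where $y_P=(y_e)_{e\in P}$, and likewise for $z_Q$ and $x_N$. The right side has the following properties.
\begin{enumerate}
\item[(i)] It consists of $\nu^3m^{-|P|-|Q|-|N|}$ products.
\item[(ii)] Their three factors are sums of $m^{|P|}$, $m^{|Q|}$ and $m^{|N|}$ distinct variables.
\item[(iii)] Each output of the $\gamma$th matrix product occurs in $\nu m^{-|P|-|Q|}$ of them.
\end{enumerate}
For (iii), a given output variable equals $c_\gamma$ for exactly $\nu$ triples $(x,y,z)$, and each product containing it accounts for $m^{|P|+|Q|}$ of these. Identity \eqref{eq:correction} and properties (i)--(iii) remain true if $P,Q,N$ are replaced by subsets.

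\begin{proof}[Proof of Proposition~\ref{prop:scheme}(a)]
Substitute \eqref{eq:correction} into \eqref{eq:aggregate}. The resulting scheme is ternary by (ii). The following estimates hold for every power of two $m\ge2$.

By (i) and \eqref{eq:theta}, the number of correction products is
\[
 \nu^3\sum_{\text{not all equal}}\theta_{\alpha\beta}\theta_{\beta\gamma}\theta_{\gamma\alpha}
 =\nu^3\bigl(\tr(I+\Theta)^3-d\bigr)\le(3\eta^2+\eta^3)\,\nu^3 .
\]
The total number of nonzero coefficients in their left factors is at most
\[
 \nu^3\sum_{\alpha,\beta,\gamma}\theta_{\alpha\beta}\theta_{\alpha\gamma}\le(1+\eta)^2d\nu^3,
\]
and the same bound holds for each of the other two factors.

By (ii) and (iii), the triple $(\alpha,\beta,\gamma)$ adds
\[
 \nu m^{-|P|-|Q|}\max\bigl(m^{|P|},m^{|Q|}\bigr)=\nu\max(\theta_{\alpha\gamma},\theta_{\beta\gamma})
\]
to the load of each output of the $\gamma$th matrix product. Fix $\gamma$. The triples with $\alpha\ne\gamma$ and $\beta\ne\gamma$ add at most $2\eta d\nu$ in total, by \eqref{eq:theta}. The remaining $2(d-1)$ triples have the form $(\alpha,\gamma,\gamma)$ or $(\gamma,\beta,\gamma)$, and add $\nu$ each. With the main products, the load is at most $(3+2\eta)d\nu$.
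\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}(b)]
We reduce the contribution of these last $2(d-1)$ triples by merging their products. All other triples are treated as in (a).

Fix $\gamma$. For $(\alpha,\gamma,\gamma)$ we have $P=\emptyset$, $Q=F_\alpha\setminus F_\gamma$ and $N=F_\gamma\setminus F_\alpha$. If $F_\alpha$ is not close to $F_\gamma$, apply \eqref{eq:correction} with $Q\cap X$ and $N\cap X$. These two sets depend on $\alpha$ only through $F_\alpha\cap X$. If $G$ is a class of such indices $\alpha$ with the same $F_\alpha\cap X$, then
\[
 \sum_{\alpha\in G}\ \sum_{x,y,z}a_\alpha b_\gamma c_\gamma
 =\sum_{\text{other letters}}\Bigl(\sum_{\alpha\in G}a_\alpha\Bigr)\Bigl(\sum_{z_{Q\cap X}}b_\gamma\Bigr)\Bigl(\sum_{x_{N\cap X}}c_\gamma\Bigr).
\]
Put $p=|Q\cap X|$ and $p'=|N\cap X|$. Both are at least $h/16$ and $m=2^{16}$, so $m^p,m^{p'}\ge d\ge|G|$. The class therefore uses $\nu^3m^{-p-p'}\le\nu^3/d^2$ products, with at most $3\nu^3/d$ nonzero coefficients in total. Each of these products has $\lambda_r=m^p$, so the whole class adds only $\nu m^{-p}\cdot m^p=\nu$ to the load.

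For $(\gamma,\beta,\gamma)$ we have $Q=\emptyset$, $P=F_\gamma\setminus F_\beta$ and $N=F_\beta\setminus F_\gamma$. When $F_\beta$ is not close to $F_\gamma$, use $P\cap X$ and $N\cap X$ and merge the right factors. The same bounds hold for each class.

For each $\gamma$ there are at most $2\cdot2^{|X|}\le3\sqrt d$ classes. Over all $\gamma$ they use at most $3\nu^3/\sqrt d$ products and $9\sqrt d\,\nu^3$ nonzero coefficients. By \eqref{eq:sets}, at most $2\eta^2d$ triples of the two forms remain unmerged for each $\gamma$. The load is thus at most
\[
 \bigl(1+2\eta+2\eta^2+3/\sqrt d\,\bigr)\,d\nu .\qedhere
\]
\end{proof}

\section{The \texorpdfstring{$n\times n$}{n x n} algorithm}
\label{sec:algorithm}

Take a scheme from Proposition~\ref{prop:scheme}, with load $L$. Choose a power of two $b$, and put $q=\nu b$ and $g=\lceil n/q\rceil$. Pad $A$ and $B$ with zeros to size $gq$ and cut them into $q\times q$ \emph{blocks}. There are $g^3$ block products, and each block of $C$ is the sum of $g$ of them. Group the block products arbitrarily into \emph{batches} of $d$, filling the last batch with zeros. Regard each block as a $\nu\times\nu$ matrix of $b\times b$ \emph{tiles}, and apply the scheme to each batch with tiles as entries. This is valid because the scheme holds over every ring. The program proceeds as follows.

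\begin{enumerate}
\item Form each left and right factor of the scheme by a balanced tree of tile additions.
\item Multiply the two factors by the schoolbook algorithm, again with balanced trees. The entries of the $r$th tile product are available by depth $\log(2b\lambda_r)$.
\item Form each entry of $C$ as a single signed sum of entries of tile products, using Lemma~\ref{lem:kraft}(b).
\end{enumerate}

This is a bilinear program, and its costs can be read from Proposition~\ref{prop:scheme}.
\begin{enumerate}
\item[(C1)] A batch uses $(1+o(1))q^3$ multiplications. It uses at most as many additions in step~2, and it accounts for $O(d\nu^3b^2)=O(dq^3/b)$ additions in steps~1 and~3.
\item[(C2)] For a fixed entry of $C$, each of the $g$ block products contributing to it adds at most $2bL$ to the sum $\sum2^{e_i}$ of Lemma~\ref{lem:kraft}(b). The depth is at most $D$ if these contributions total at most $2^D=2n\xi$.
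\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We must show that the counts are $O(n^3/\xi)$. If $\xi$ is below an absolute constant, the schoolbook algorithm suffices. Otherwise choose $d=2^h$ with $\xi/16<d\le\xi/8$ and use Proposition~\ref{prop:scheme}(a). We may assume that $h$ is large enough for the rank to be at most $2\nu^3$ and the load at most $4d\nu$. By \eqref{eq:params}, $\nu\le4d^{29/6}$.

If $D\le\frac{37}{31}\log n$, then $16d\le2\xi\le n^{6/31}$. Taking $b=1$ gives $qd^{1/3}\le4d^{31/6}\le n$. If $D\le\frac{43}{37}\log n$, then $16d\le n^{6/37}$. Taking $b=d$ gives $qd^{1/3}\le4d^{37/6}\le n$. In both cases $g^3\ge d$ and $gq\le2n$.

The total in (C2) is at most
\[
 g\cdot2b\cdot4d\nu=8d\,gq\le16dn\le2n\xi,
\]
so the depth is at most $D$. There are at most $2g^3/d$ batches, so the number of multiplications is at most
\[
 (2g^3/d)\cdot2q^3\le32n^3/d\le512\,n^3/\xi .
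\]
When $b=d$, (C1) shows that the number of additions is of the same order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound on $R(n,D)$ is in Theorem~\ref{thm:lower}. After unused gates are deleted, the output stage joins each of the $R$ products to at least one of the $n^2$ outputs. Each gate lowers the number of connected components by at most one, so this stage has at least $R-n^2$ gates. Hence $S(n,D)\ge2R(n,D)-n^2$. Since $n^2=o(n^3/\xi)$, this gives the lower bound on $S(n,D)$.

For the upper bounds, fix $0<\varepsilon<1/2$ and write
\[
 \xi'=(1-\varepsilon)\xi=(1-p)\,2^h+p\,2^{h+1},\qquad h\in\Z,\quad0\le p<1 .
\]
Then $h\to\infty$ and $2^{h+1}\le2\xi\le n^{0.01}$. We mix the two schemes of Proposition~\ref{prop:scheme}(b) with parameters $h$ and $h+1$. Their sizes are powers of two and satisfy
\[
 \nu_h\le\nu_{h+1}\le2^{32}\,(2^{h+1})^{232/3}=O(n^{0.78}).
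\]
Use the common block size $q=4^h\nu_{h+1}=O(n^{0.8})$. Then $gq=(1+o(1))n$ and $g=\Omega(n^{0.2})$. For both schemes the tile size $b=q/\nu$ is a power of two and is at least $4^h$, so $d/b\to0$.

Among the $g$ block products contributing to each block of $C$, assign $\lfloor pg\rfloor$ to parameter $h+1$ and the rest to parameter $h$. Batch the two kinds separately. Since $2bL\le(2+o(1))dq$, the total in (C2) is at most
\[
 (2+o(1))\,q\bigl((g-\lfloor pg\rfloor)2^h+\lfloor pg\rfloor2^{h+1}\bigr)\le(2+o(1))\,n\xi' .
\]
This is at most $2n\xi$ for large $n$, so the depth is at most $D$. The number of batches is
\[
 (1+o(1))\,g^3\Bigl(\frac{1-p}{2^h}+\frac{p}{2^{h+1}}\Bigr)=(1+o(1))\,g^3\varphi(\xi').
\]
By (C1), the multiplications and the additions each number at most $(1+o(1))n^3\varphi(\xi')$.

Finally, the slope of $\varphi$ at a point $t$ is at most $2/t^2$ in absolute value. Hence
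\[
 \varphi(\xi')-\varphi(\xi)\le2\Bigl(\frac1{\xi'}-\frac1\xi\Bigr)\le\frac{4\varepsilon}{\xi}\le4\varepsilon\,\varphi(\xi).
\]
As $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Reproducibility}
\label{sec:checks}

No computer search is used. The numerical inequality in Lemma~\ref{lem:sets} is
\[
 3^{29}=68\,630\,377\,364\,883<70\,368\,744\,177\,664=2^{46}.
\]
The two applications of Corollary~\ref{cor:depth} use
\[
 87/31=2.8064\ldots<2.8073\ldots=\log7,\qquad
 105/37=2.8378\ldots<2.8540\ldots=\log_323 .
\]

For Proposition~\ref{prop:power}, the expanded presentation in \cite{Sun} gives the following factor lengths for $M_0,\dots,M_{22}$.
\begin{center}
\small
\setlength{\tabcolsep}{3.4pt}
\begin{tabular}{@{}l*{23}{c}@{}}
\toprule
$r$&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19&20&21&22\\
\midrule
$|U_r|$&3&5&1&5&4&1&1&3&1&4&3&1&5&1&1&1&6&1&1&1&8&2&7\\
$|V_r|$&6&3&5&1&7&1&1&4&1&3&3&8&1&1&1&2&3&1&1&1&1&1&4\\
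\bottomrule
\end{tabular}
\end{center}
Summing over the products in each output, in Sun's row-major numbering, gives $\mu=33$:
\begin{center}
\small
\begin{tabular}{@{}llcc@{}}
\toprule
Output & Products $r$ & $\sum|U_r|$ & $\sum|V_r|$\\
\midrule
$C_0$ & 13, 14, 17 & 3 & 3\\
$C_1$ & 1, 7, 9, 12, 17, 20, 22 & 33 & 17\\
$C_2$ & 0, 3, 4, 7, 9, 12, 14 & 25 & 23\\
$C_3$ & 8, 18, 19 & 3 & 3\\
$C_4$ & 1, 7, 12, 16, 19, 21, 22 & 29 & 17\\
$C_5$ & 2, 5, 12, 16, 22 & 20 & 14\\
$C_6$ & 4, 8, 9, 10, 11, 14, 15 & 15 & 25\\
$C_7$ & 6, 15, 21 & 4 & 4\\
$C_8$ & 0, 4, 5, 7, 9, 10, 14 & 19 & 25\\
\bottomrule
\end{tabular}
\end{center}
In Perminov's orientation, Sun's factor $V$ is the output factor. The coordinate $B_0$ occurs in products $0$, $1$, $2$, $4$, $7$, $9$, $11$, $16$, $17$, $19$, $22$, whose lengths $|U_r|$ sum to $36$. In the third orientation, $U$ is the output factor. The coordinate $A_4$ occurs in products $0$, $1$, $3$, $4$, $5$, $7$, $8$, $9$, $10$, $12$, $16$, $20$, $22$, whose lengths $|V_r|$ sum to $38$. For Strassen's original scheme, both sums equal $7$ at the diagonal outputs and $3$ at the others, so $\mu=7$.

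\begin{thebibliography}{99}

\bibitem{BCS}
P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{Golumbic}
M.~C. Golumbic.
Combinatorial merging.
\emph{IEEE Transactions on Computers} C-25(11):1164--1167, 1976.

\bibitem{KI}
S.~Karunaratne and A.~Idamekorala.
55 additions suffice for $3\times3$ matrix multiplication at rank 23.
arXiv:2607.28676, 2026.

\bibitem{Laderman}
J.~D. Laderman.
A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications.
\emph{Bulletin of the American Mathematical Society} 82(1):126--128, 1976.

\bibitem{Pan}
V.~Ya. Pan.
New fast algorithms for matrix operations.
\emph{SIAM Journal on Computing} 9(2):321--342, 1980.

\bibitem{Parekh}
O.~Parekh, C.~A. Phillips, C.~D. James and J.~B. Aimone.
Constant-depth and subcubic-size threshold circuits for matrix multiplication.
arXiv:2006.14652, 2020.

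\bibitem{Perminov}
A.~I. Perminov.
A 58-addition, rank-23 scheme for general $3\times3$ matrix multiplication.
arXiv:2512.21980, 2025.

\bibitem{RS}
R.~Raz and A.~Shpilka.
Lower bounds for matrix product in bounded depth circuits with arbitrary gates.
\emph{SIAM Journal on Computing} 32(2):488--513, 2003.

\bibitem{Sidebottom}
G.~Sidebottom.
A 55-addition rank-23 scheme for $3\times3$ matrix multiplication via exact two-sided minimization.
arXiv:2610.27451, 2026.

\bibitem{SB}
E.~Solomonik and M.~Bl\"aser.
Simultaneous matrix multiplication by tensor contraction aggregation.
arXiv:2610.26563, 2026.

\bibitem{Strassen}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numerische Mathematik} 13:354--356, 1969.

\bibitem{Sun}
Y.~Sun.
An exact 56-addition, rank-23 scheme for general $3\times3$ matrix multiplication.
arXiv:2604.27645, 2026.

\end{thebibliography}

\end{document}
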